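# A (1 + 2/e + ε)-Approximation for Partially Labeled Tabletop Rearrangement without Overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the travel of a robot that rearranges objects on a planar tabletop with overhand grasps. Start and goal poses do not overlap, and each object is grasped once. The objects are partially labeled: they form any number of classes, and objects of one class are interchangeable. This is the Euclidean swapping problem without drops, for which the classical approach of patching matchings with a salesman tour gives the ratio $2+\varepsilon$. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm is given with ratio $1+2/e+\varepsilon$, where $1+2/e<1.736$. The main step replaces the requirement of a single tour by a supermodular penalty that is a sum of constant-size local terms. The same step gives a polynomial-time approximation scheme if, for a fixed $h$, at most $h$ classes contain more than $h$ objects. Without a restriction on the classes, no such scheme exists unless P = NP, even if regrasping is free.

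## I. Introduction

A robot that fills kits or sorts products usually handles several kinds of parts, with several copies of each. Every slot asks for a certain kind, and any copy will do. The robot must decide both which object goes to which slot and in which order to move the objects. When no slot is initially obstructed, one grasp per object suffices, and efficiency is determined by the travel of the end-effector.

Han, Stiffler, Krontiris, Bekris and Yu [1] formalized this task as tabletop object rearrangement with overhand grasps and no overlaps (TORO-NO). They proved that minimizing travel is NP-hard for both labeled and unlabeled objects, and they noted the partially labeled extension. They pointed to the polynomial-time approximation scheme (PTAS) for the Euclidean traveling salesman problem (TSP) as a reason to expect good solutions. The TSP instances produced by their reductions are not Euclidean, however, so that guarantee does not transfer. This leaves open how much the geometry of the tabletop helps.

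This paper addresses the question for arbitrary partial labelings. Distances are Euclidean in the plane, and OPT denotes the least travel of a plan that grasps each object once. There are three results.

1. For every fixed $\varepsilon>0$ and any number of classes, a plan with travel at most $(1+2/e+\varepsilon)\,\mathrm{OPT}$ can be computed in deterministic polynomial time (Theorem V.1). This is the main result.
2. For every fixed $h$, there is a PTAS for instances in which at most $h$ classes have more than $h$ objects (Theorem V.2).
3. There is no PTAS for arbitrary classes unless P = NP. This remains true if objects may be set down anywhere and regrasped at no cost (Theorem IV.1).

A plan consists of one matching for each class and one for the empty-handed moves, and together these must form a single tour. The classical algorithm chooses the cheapest matchings and then pays to connect them. Here the matchings are rewarded for the connectivity that they supply. A dynamic program optimizes this reward for one class, and a greedy process coordinates the classes. The running times have very large exponents, so the contribution is theoretical.

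Section II discusses earlier work, and Section III defines the problem. Section IV gives the hardness result and the local description of connectivity. Section V presents the algorithms, and Section VI concludes. Two proofs appear in the appendices.

## II. Contribution Relative to Prior Work

The *swapping problem* of Anily and Hassin [2] is the closest earlier model. Their algorithm joins minimum-cost matchings by a salesman tour and has ratio 2.5 in any metric. Computing that tour with the Euclidean PTAS [3, 4] gives $2+\varepsilon$ in the plane. No better published bound for arbitrary classes is known to the author. The problem on a line is treated in [7].

The *stacker crane problem* and the *bipartite TSP* are the fully labeled and unlabeled cases. Their classical metric ratios are 9/5 [5] and 2 [6]. For random stacker crane instances there is an asymptotically optimal method [8]. In the plane, both problems fall under the case $h=1$ of Theorem V.2.

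Later work on *rearrangement* has considered buffer usage [9] and partially labeled objects on lattices with a swapping gripper [10]. Schibler, Suri and Xue [11] proved planar APX-hardness for tours that visit color classes in a repeating order. Their reduction encodes an assignment in that order, which has no counterpart here.

Several *algorithmic techniques* are borrowed. Shifted dissections and portals are due to Arora [3]. Lemma IV.2 adapts the idea of Kisfaludi-Bak, Nederlof and Węgrzycki [12] of charging a crossing according to its distance from another crossing. The greedy process is a discretized continuous greedy algorithm [13]. Its guarantee for a submodular reward with a linear cost originates in [14], and its time-dependent weights are Feldman's [15]. These methods need a way to optimize over the exponentially many matchings of one class. The localization lemma and the dynamic program below supply it.

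## III. Problem Statement

### A. Partially Labeled Rearrangement

There are $n$ objects in classes $1,\dots,k$. Class $t$ has a set $S_t$ of starts and an equally large set $G_t$ of goals, with rational positions in the plane. The footprints at all starts and goals are pairwise disjoint, so the objects can be moved in any order.

A *plan* begins at a rest position $s_M$, performs $n$ pick-and-place actions, and ends at a rest position $g_M$. Each action carries an object from a start to a goal of the same class. Every start and every goal is used once.

**Problem 1 (Partially labeled TORO-NO).** Find a plan that minimizes the Euclidean distance traveled by the end-effector.

Let $V$ consist of all starts, goals and rest positions, and let MST be the length of its minimum spanning tree. A plan visits all of $V$, so $\operatorname{diam}V\le\mathrm{MST}\le\mathrm{OPT}$.

**Remark 1.** The objective in [1] also charges for grasps and releases. That term is the same for all plans considered here, so the approximation ratios also hold for the combined cost.

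### B. Normalization

Fix a power of two $\delta\le 2^{-7}$, to be chosen in terms of $\varepsilon$.

Add a class with one object whose start is $g_M$ and whose goal is $s_M$, and count it in $n$ and $k$. Plans then correspond to closed *tours* that alternate between starts and goals. Every length increases by the distance from $g_M$ to $s_M$, which is at most OPT.

Next, round all positions to a grid of spacing $\Theta(\delta\operatorname{diam}V/n)$. Every tour and every spanning tree changes in length by $O(\delta)\,\mathrm{OPT}$. After scaling and translation, the positions are integer points of $[0,\operatorname{diam}V]^2$, and $\operatorname{diam}V=O(n/\delta)$. Elements of $V$ that now coincide are kept distinct.

It therefore suffices to prove the algorithmic bounds for tours of the rounded instance, up to an additive error $O(\sqrt\delta)\,\mathrm{OPT}$. Lengths are treated as exact. Evaluating them to polynomially many bits adds a negligible error.

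## IV. The Structure of Partially Labeled TORO-NO

### A. Hardness of Approximation

**Theorem IV.1.** *There is a constant $\eta>0$ such that, for every fixed $c>0$, it is NP-hard to approximate Problem 1 within $1+\eta$, even for unit discs with at most $n^c$ classes that contain more than one object. The same holds if objects may be set down anywhere and regrasped at no cost.*

*Proof.* See Appendix A. ∎

### B. From Flows to Tours

For a multiset $A$ of straight arcs, let $\ell(A)$ be its total length, and let $\partial A$ be its vector of out-degrees minus in-degrees. Connectivity always ignores directions.

For $t\ge1$, let $V_t=S_t\cup G_t$, and let $b_t$ equal $+1$ on $S_t$ and $-1$ on $G_t$. Empty-handed travel is treated as class 0. It has $V_0=V$, and $b_0$ equals $+1$ on all goals and $-1$ on all starts. A *$t$-flow* is a multiset $A_t$ of arcs on $V_t$ with $\partial A_t=b_t$.

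Fix an optimal tour $A^*$. Its arcs split into flows $A_0^*,\dots,A_k^*$, each of which is a matching.

Let $\operatorname{con}(A)$ be the least total length of edges on $V$ whose addition makes $(V,A)$ connected.

**Lemma IV.1.** *Given a $t$-flow $A_t$ for each $t=0,\dots,k$, with multiset union $A$, a tour of length at most $\ell(A)+2\operatorname{con}(A)$ can be computed in polynomial time.*

*Proof.* Add the connecting edges to $A_0$ in both directions. Form a digraph with one layer $V_t\times\{t\}$ for each $t$, and place $A_t$ in layer $t$. For each start $s\in S_t$ add a grasp arc $(s,0)\to(s,t)$. For each goal $g\in G_t$ add a release arc $(g,t)\to(g,0)$. These arcs have length zero.

The digraph is connected and balanced, so it has an Euler tour. Along that tour, grasp arcs and release arcs alternate, and each release belongs to the class of the preceding grasp. Replacing the walks between them by straight segments gives the required tour. ∎

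For a finitely supported integer vector $d$ on the plane, let $\|d\|$ be the least length of an arc multiset $F$ with $\partial F=d$. It is infinite unless $d$ sums to zero. Otherwise, path decomposition shows that it is the cost of a cheapest matching between the positive and negative units of $d$. Clearly $\|d+d'\|\le\|d\|+\|d'\|$.

### C. Localizing the Cost of Connection

Let $h\ge1$ be a fixed integer. Only Section V-C uses $h>1$. Set
$$K=\lceil\delta^{-1}\log_2(4h/\delta^2)\rceil .$$
Let $J$ be the least integer with $2^{JK}\ge n\operatorname{diam}V/\delta$, and let $D=2^{(J+1)K}/\delta$. Then $D$ is a power of two and is polynomial in $n$.

A *dissection* is specified by independent uniform choices $x,y\in\{0,\dots,D-1\}$ and $\theta\in\{0,\dots,K-1\}$. There are polynomially many dissections.

The square of side $2D$ with lower left corner $(-x-\frac12,-y-\frac12)$ contains $V$. Subdivide it as a complete quadtree down to unit cells. For a power of two $L\le D$, the cells of side $L$ determine the *$L$-grid*. A fixed axis-parallel line at a half-integer coordinate belongs to the $L$-grid with probability $1/L$. An arc $a$ on $V$ crosses at most $\sqrt2\,\ell(a)$ such lines. Hence
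$$\Pr[\text{the $L$-grid cuts }a]\le 2\ell(a)/L. \tag{1}$$

Put $\rho_0=0$ and $\rho_j=2^{\theta+(j-1)K}$ for $j\ge1$. For $0\le j\le J$, *band $j$* is the interval $(\rho_j,\rho_{j+1}]$. A fixed power of two is an endpoint of a band with probability at most $1/K$. A *window* of band $j$ is a cell of side
$$R_j=\rho_{j+1}/\delta$$
that contains a point of $V$.

For a window $W$, form the graph on $V\cap W$ whose edges are the arcs of $A$ inside $W$ and all pairs at distance at most $r$. Let $\kappa_r(W,A)$ be its number of components. Define
$$\Lambda(A)=\sum_{j=0}^{J}\ \sum_{W\text{ of band }j}\ \int_{\rho_j}^{\rho_{j+1}}\bigl(\kappa_r(W,A)-1\bigr)\,dr .$$

**Observation IV.1.** *Deleting an arc $a$ increases $\Lambda$ by at most $\ell(a)$.* Indeed, the deletion matters only for $r<\ell(a)$, and for each such $r$ it creates at most one component.

The next lemma shows that $\Lambda$ can stand in for the connection cost, although no window has any information about connections made outside it.

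**Lemma IV.2.** *(a) There is a quantity $Z$, depending only on $V$ and the dissection, such that $\mathbb EZ\le3\sqrt\delta\,\mathrm{MST}$ and $\operatorname{con}(A)\le\Lambda(A)+Z$ for every $A$.*

*(b) If $(V,A)$ is connected and $A$ does not depend on the dissection, then $\mathbb E\Lambda(A)\le17\sqrt\delta\,\ell(A)$.*

*Proof.* (a) Let $\kappa_r(A)$ count the components of the graph on $V$ formed by $A$ and all pairs at distance at most $r$. Kruskal's algorithm gives
$$\operatorname{con}(A)=\int_0^\infty(\kappa_r(A)-1)\,dr .$$
Fix a minimum spanning tree $T$. For $r$ in band $j$, let $z(r)$ count the edges of $T$ that are longer than $r$ and are cut by the $R_j$-grid. Making each window connected and adding these edges connects the whole graph. Therefore
$$\kappa_r(A)-1\le z(r)+\sum_{W\text{ of band }j}(\kappa_r(W,A)-1).$$
Let $Z=\int z(r)\,dr$. Since $R_j\ge r/\delta$, inequality (1) bounds the expected contribution of an edge of length $s$ by
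$$\int_0^s\min(1,2\delta s/r)\,dr\le\int_0^s\sqrt{2\delta s/r}\,dr\le3\sqrt\delta\,s .$$

(b) Number the arcs of $A$ in a fixed order. Consider a pair $(a,\lambda)$, where $\lambda$ is a half-integer axis-parallel line crossed by $a$ and by at least one earlier arc. Among those earlier arcs, choose $a'$ to minimize the diameter of the four endpoints of $a$ and $a'$. Call this diameter $q=q(a,\lambda)$. None of these choices depends on the dissection.

*Charging at one scale.* Fix $r$ in band $j$. Let $H$ consist of $A$ and all pairs at distance at most $r$ that lie in a common window of band $j$. Starting from the root, split each square by its vertical midline, and then split both halves by its horizontal midline. Stop at side $R_j$.

During this process, let $\Psi$ be the total number of components of $H$ within the current rectangles, minus the number of rectangles that contain a point of $V$. Initially $\Psi=0$. At the end, $\Psi=\sum_W(\kappa_r(W,A)-1)$.

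Suppose a line $\lambda$ splits a rectangle $C$. Only arcs of $A$ can be cut. If none is cut, $\Psi$ does not increase. Otherwise, delete the cut arcs from the latest to the earliest. The number of occupied rectangles rises by one, which pays for deleting the earliest arc. If deleting any other arc $a$ creates a component, *charge* the pair $(a,\lambda)$ at scale $r$. The final value of $\Psi$ is at most the number of charged pairs.

Let $L\le D$ be the largest power of two such that $\lambda$ belongs to the $L$-grid. Then $C$ lies in a square of side $2L$. A charge implies
$$R_j\le L\qquad\text{and}\qquad q\le3L, \tag{2}$$
where the second inequality holds because $C$ contains $a$ and an earlier arc crossing $\lambda$.

A charge also implies one of the following:

- (i) $r<q$;
- (ii) $r\ge q$, and a line of the $R_j$-grid perpendicular to $\lambda$ separates two of the four endpoints of $a$ and $a'$.

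To see this, suppose both fail. Then $q\le r<R_j$, so $\lambda$ is the only line of the $R_j$-grid that separates these endpoints. On each side of $\lambda$, the endpoints of $a$ and $a'$ share a window and are within distance $r$. They are therefore equal or adjacent in $H$. The arc $a'$ lies in $C$ and has not yet been deleted. Thus deleting $a$ creates no component.

*Integrating over the scales.* Fix $(a,\lambda)$ and condition on $\theta$ and $L$. By (2), every charged scale satisfies $r\le\delta L$. The charged scales of type (i) thus have measure at most $\min(q,\delta L)\le\sqrt{\delta qL}$.

Type (ii) requires $q\le\rho_{j+1}\le\delta L$. If there are such bands, their number is at most $1+\log_2(\delta L/q)\le2\sqrt{\delta L/q}$. The perpendicular lines are shifted independently of $\theta$ and $L$. Each such band therefore contributes expected measure at most $\rho_{j+1}\cdot q/R_j=\delta q$.

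Together, the two types contribute at most $2\sqrt{\delta qL}$. Each value of $L$ has probability at most $1/L$. Summing over powers of two, the expected measure of the scales at which the pair is charged is at most
$$\sum_{L\ge q/3}\frac{2\sqrt{\delta qL}}{L}\le\frac{2\sqrt{3\delta}}{1-2^{-1/2}}\le12\sqrt\delta .$$
There are at most $\sqrt2\,\ell(A)$ pairs, which proves (b). ∎

### D. A Supermodular Penalty

Divide each window of band $j$ into *tiles*, namely the quadtree cells of side $\max(1,\delta\rho_j)$. Two points of $V$ in one tile are at distance at most $2\delta\rho_j$. For unit tiles this holds because the points coincide.

A *link* of a window is an ordered pair of distinct occupied tiles in it. Links of different windows are regarded as different. Each window has at most $B=(2^K/\delta^2)^4$ links, which is a constant.

For a set $X$ of links and a window $W$ of band $j$, define
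$$f_W(X)=\int_{\rho_j}^{\rho_{j+1}}(\kappa_r(W,X)-1)\,dr,\qquad f(X)=\sum_Wf_W(X).$$
Here only the links of $W$ are used, and each is read as an edge between points of its two tiles. The choice of points is immaterial, since each tile is a clique at every scale in the band.

The number of components of a graph is its number of vertices minus its graphic matroid rank. Hence $f$ is nonnegative, nonincreasing and supermodular. In particular,
$$f(Y)-f(Y\cup X)\ge f(Y')-f(Y'\cup X)\qquad\text{for }Y\subseteq Y'. \tag{3}$$

A window of band $j$ *owns* an arc if it contains the arc and the length of the arc lies in band $j$. Each arc has at most one owner. The endpoints of an owned arc lie in different tiles, so the arc determines a link of its owner. Let $X(A)$ be the set of links determined by the owned arcs of $A$.

**Lemma IV.3.** *$\mathbb Ef(\emptyset)\le(1+17\sqrt\delta)\,\mathrm{MST}$ and $\mathbb Ef(X(A^*))\le18\sqrt\delta\,\mathrm{OPT}$.*

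*Proof.* Observation IV.1 gives $f(\emptyset)=\Lambda(\emptyset)\le\Lambda(T)+\ell(T)$. Apply Lemma IV.2(b) to $T$.

Call an arc $a$ *exceptional* if $\rho_{j+1}<\ell(a)\le2R_j$ for some $j$. This requires a band endpoint in $[\delta\ell(a)/2,\ell(a))$, so it has probability at most $\log_2(2/\delta)/K\le\delta$. Any other arc inside a window of band $j$ is either owned by that window or has length at most $\rho_j$. In the latter case it does not affect the window's component counts.

If $E$ is the set of exceptional arcs of $A^*$, it follows that
$$f(X(A^*))\le\Lambda(A^*\setminus E)\le\Lambda(A^*)+\ell(E).$$
Take expectations and apply Lemma IV.2(b). ∎

## V. Algorithmic Solutions

### A. Optimizing a Bounded Number of Classes

For each class $t\ge0$, choose a representative point of $V_t$ in every tile that contains one. A link is *available* to $t$ if both of its tiles have such a representative.

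For a set $X$ of links available to $t$, let $\widehat X$ contain one arc per link, joining the corresponding representatives. Define the *price*
$$\pi_t(X)=\ell(\widehat X)+\|b_t-\partial\widehat X\|.$$
One matching computation yields a $t$-flow of this length that contains $\widehat X$. If $A$ is the union of these flows for link sets $X_0,\dots,X_k$, then $\Lambda(A)\le f(\bigcup_tX_t)$. Lemmas IV.1 and IV.2(a) therefore produce a tour of length at most
$$\sum_t\pi_t(X_t)+2f\Bigl(\bigcup_tX_t\Bigr)+2Z. \tag{4}$$

Let $m=\lceil(1+\log_2D)/\delta\rceil$, and let $N_L(A)$ count the crossings between arcs of $A$ and lines of the $L$-grid. Put
$$\chi(A)=\frac1m\sum_{L=1,2,4,\dots,D}L\,N_L(A),\qquad \Pi(A)=(1+9\delta)\ell(A)+20\chi(A).$$
Both are additive over arcs. If $A$ does not depend on the dissection, then $\mathbb E[L\,N_L(A)]\le\sqrt2\,\ell(A)$, and so
$$\mathbb E\chi(A)\le\sqrt2\,\delta\,\ell(A),\qquad \mathbb E\Pi(A)\le(1+38\delta)\ell(A). \tag{5}$$

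**Lemma V.1.** *Fix a dissection and a set $Q$ of at most $h+1$ classes. Let $p=\sum_Wp_W$ be a function of link sets $(X_t)_{t\in Q}$, where $p_W$ depends only on the links of $W$ and is given as a table. For fixed $h$ and $\delta$, available link sets $(X_t)_{t\in Q}$ can be found in polynomial time such that*
$$\sum_{t\in Q}\pi_t(X_t)+p\bigl((X_t)_{t\in Q}\bigr)\le\sum_{t\in Q}\Pi(A_t)+p\bigl((X(A_t))_{t\in Q}\bigr)$$
*for every family of $t$-flows $A_t$, $t\in Q$, with at most $3n$ arcs each.*

*Proof.* See Appendix B. ∎

The function $p$ incurs no error here, and the error in length is charged only to the classes in $Q$. This allows the lemma to be summed over arbitrarily many classes.

### B. Any Number of Classes

**Theorem V.1.** *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm for Problem 1 returns a plan with travel at most*
$$(1+\varepsilon)\,\mathrm{OPT}+\frac2e\,\mathrm{MST}\le\Bigl(1+\frac2e+\varepsilon\Bigr)\mathrm{OPT}.$$

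Algorithm 1 runs for $N=(k+1)^2/\delta$ rounds. Round $i$ produces one candidate link set $X_t^i$ for each class $t$. Let $I_0,\dots,I_k$ be independent and uniform in $\{1,\dots,N\}$, and put
$$Y_i=\bigcup_{t:\,I_t\le i}X_t^{I_t},\qquad w_i=(1-1/N)^{N-i}.$$
Thus $Y_i$ is a random set whose distribution is known after round $i$.

> **Algorithm 1: ToroGreedyFlows**
>
> For every dissection:
>
> 1. For $i=1,\dots,N$ and $t=0,\dots,k$, compute $X_t^i$ by Lemma V.1 with $Q=\{t\}$ and $p(X)=2w_i\,\mathbb E_I f(Y_{i-1}\cup X)$.
> 2. Fix $I_0,\dots,I_k$ one at a time, never increasing the conditional expectation of $\sum_t\pi_t(X_t^{I_t})+2f(Y_N)$.
> 3. Convert the sets $X_t^{I_t}$ into a tour satisfying (4).
>
> Return the shortest tour found.

*Proof of Theorem V.1.* Within one window, $Y_i$ takes at most $2^B$ values. Its distribution there can be computed by adding the independent classes one at a time, also when some indices are fixed. Thus all expectations in Algorithm 1 are computable in polynomial time.

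Fix a dissection. Write $X_t^*=X(A_t^*)$ and $X^*=\bigcup_tX_t^*$. Let
$$\gamma_i=\mathbb E_If(Y_i),\qquad \Delta_i(X)=\mathbb E_I\bigl[f(Y_{i-1})-f(Y_{i-1}\cup X)\bigr].$$
Lemma V.1 gives
$$\pi_t(X_t^i)-2w_i\Delta_i(X_t^i)\le\Pi(A_t^*)-2w_i\Delta_i(X_t^*). \tag{6}$$
By (3) and monotonicity,
$$\sum_t\Delta_i(X_t^*)\ge\Delta_i(X^*)\ge\gamma_{i-1}-f(X^*). \tag{7}$$

Next consider the progress made in round $i$. For every outcome of the indices,
$$f(Y_{i-1})-f(Y_i)\ge\sum_t\mathbf 1_{I_t=i}\bigl(f(Y_{i-1})-f(Y_{i-1}\cup X_t^i)\bigr)-f(\emptyset)\sum_{t\ne t'}\mathbf 1_{I_t=I_{t'}=i},$$
where the last sum is over ordered pairs. This is an equality if at most one index equals $i$. Otherwise the right side is nonpositive.

Conditioning on $I_t=i$ only removes the contribution of class $t$ from $Y_{i-1}$. By (3), this cannot decrease the gain from $X_t^i$. Taking expectations and using $(k+1)^2/N^2=\delta/N$ gives
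$$\gamma_{i-1}-\gamma_i\ge\frac1N\sum_t\Delta_i(X_t^i)-\frac{\delta f(\emptyset)}N. \tag{8}$$

Sum (6) over $t$, divide by $N$, and substitute (7) and (8). Since $w_i\le1$ and $w_{i-1}=(1-1/N)w_i$,
$$\frac1N\sum_t\pi_t(X_t^i)\le\frac{\Pi(A^*)+2f(X^*)+2\delta f(\emptyset)}N+2(w_{i-1}\gamma_{i-1}-w_i\gamma_i).$$
Now sum over $i$. With $w_N=1$, $w_0\le1/e$ and $\gamma_0=f(\emptyset)$, the result is
$$\mathbb E_I\Bigl[\sum_t\pi_t(X_t^{I_t})+2f(Y_N)\Bigr]\le\Pi(A^*)+2f(X^*)+\Bigl(\frac2e+2\delta\Bigr)f(\emptyset).$$

By Steps 2 and 3, the tour for this dissection is no longer than the right side plus $2Z$. Average over the dissections using (5), Lemma IV.2(a) and Lemma IV.3. The shortest tour has length at most
$$(1+O(\sqrt\delta))\,\mathrm{OPT}+\frac2e\,\mathrm{MST}.$$
A sufficiently small $\delta=\Theta(\varepsilon^2)$ completes the proof. ∎

### C. Few Large Classes

**Theorem V.2.** *Fix an integer $h\ge1$ and $\varepsilon>0$. On instances of Problem 1 in which at most $h$ classes have more than $h$ objects, a plan with travel at most $(1+\varepsilon)\,\mathrm{OPT}$ can be computed in deterministic polynomial time.*

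*Proof.* Let $Q$ consist of class 0 and the classes with more than $h$ objects. Call the remaining classes *small*. For each small class $t$, fix a cheapest matching $M_t$ from its starts to its goals, and let $\mu_t=\ell(M_t)$.

*The algorithm.* Fix a dissection. Call a small class $t$ *local* if

- $\mu_t>0$;
- the interval $[\delta\mu_t/h,\ \mu_t/\delta]$ lies in a single band $j(t)$; and
- the $R_{j(t)}$-grid cuts no arc of $M_t$.

A small class that is not local uses $M_t$. A local class has equally many starts and goals in each window of band $j(t)$, and it will be matched within those windows.

For a window $W$ of band $j$, let $P$ range over all ways to match, inside $W$, every local class with $j(t)=j$. Let $X_W(P)$ be the links determined by the arcs of $P$ that $W$ owns. Define
$$p_W\bigl((X_t)_{t\in Q}\bigr)=\min_P\Bigl[\ell(P)+2f_W\Bigl(X_W(P)\cup\bigcup_{t\in Q}X_t\Bigr)\Bigr].$$
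To compute this table, process the local classes one at a time, storing the least length for each of the at most $2^B$ link sets. Each class offers at most $h!$ matchings.

Apply Lemma V.1 and take the minimizing $P$ in each window. As in (4), this gives a tour of length at most
$$\sum_{t\in Q}\pi_t(X_t)+p\bigl((X_t)_{t\in Q}\bigr)+\sum_{t\text{ small, not local}}\mu_t+2Z. \tag{9}$$
Return the best tour over all dissections.

*The comparison solution.* Call a local class $t$ *retained* if $\ell(A_t^*)\le\mu_t/\delta$ and the $R_{j(t)}$-grid cuts no arc of $A_t^*$. Let $U$ be the set of small classes that are not retained.

If $\ell(A_t^*)>\mu_t/\delta$, then $\mu_t\le\delta\ell(A_t^*)$. Otherwise, suppose $\mu_t>0$. The interval $[\delta\mu_t/h,\mu_t/\delta]$ contains at most $\delta K$ powers of two, so it lies in one band with probability at least $1-\delta$. In that event $R_{j(t)}\ge\mu_t/\delta^2$. By (1), the grid then cuts an arc of $M_t$ or $A_t^*$ with probability at most $4\delta$. Hence
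$$\mathbb E\sum_{t\in U}\mu_t\le5\delta\,\mathrm{OPT}. \tag{10}$$

Modify the flows of $A^*$ as follows. For each $t\in U$, let class $t$ use $M_t$, and add both $A_t^*$ and the reversal of $M_t$ to the flow of class 0. The added arcs form a circulation, so class 0 still has a 0-flow, with at most $3n$ arcs. Every arc of $A^*$ is still present, and every local class is matched within its windows.

When $p$ is evaluated on this solution, a link of $X(A^*)$ can be missing only if it comes from an arc of a retained class $t$ owned in a band below $j(t)$. Such arcs have length at most $\delta\mu_t/h$, and the class has at most $h$ arcs. By the argument of Observation IV.1, omitting their links increases $f$ by at most $\delta\,\mathrm{OPT}$ in total.

Lemma V.1 therefore bounds (9) by
$$\Pi(A^*)+3\sum_{t\in U}\mu_t+20\sum_{t\text{ small}}\chi(M_t)+2f(X(A^*))+2\delta\,\mathrm{OPT}+2Z.$$
By (5), (10), Lemma IV.2(a) and Lemma IV.3, its expectation is at most $(1+O(\sqrt\delta))\,\mathrm{OPT}$. ∎

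## VI. Conclusion

For planar rearrangement without overlaps and with one grasp per object, travel can be approximated within $1+2/e+\varepsilon$ for every partial labeling. It can be approximated arbitrarily well when, for a fixed $h$, at most $h$ classes have more than $h$ objects. Unrestricted partial labelings admit no PTAS unless P = NP. Thus interchangeable objects can make approximation hard even when there are no dependencies between poses.

The ratio $1+2/e$ is not shown to be optimal. The factor 2 comes from traversing every connecting edge twice, and a cheaper way to restore balance would improve it. Two other questions are whether the ratio extends to three dimensions, where the state count of Appendix B fails, and whether the exponent of the running time can be made independent of $\varepsilon$.

## Appendix A. Proof of Theorem IV.1

The reduction uses the following result [16]. For some constant $\gamma_0>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses. This holds even if every variable occurs in exactly five clauses.

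### A. A System of Monotone Clauses

Create a Boolean *wire* for every literal. A *positive clause* is a set of wires that requires a true member, and a *negative clause* requires a false member. Every clause of the formula becomes a positive clause. Every pair of opposite literals becomes a negative clause.

A positive clause meets at most 12 others, so the positive clauses split greedily into 13 families of disjoint sets. The negative clauses form a fourteenth family.

Give every literal wire $v$ a helper wire $v'$. To each family add the positive clause $\{v'\}$ if the family covers $v$, and $\{v,v'\}$ otherwise. Finally, add a disjoint copy of the system with all signs reversed, merging corresponding families.

The result has $k$ wires and 14 partitions of them into clauses. In each partition exactly $k/2$ wires lie in positive clauses. If the formula is satisfiable, so is the system.

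Conversely, suppose an assignment of the wires violates $b$ clauses. Give each variable the value of the wire of its positive literal. This violates at most $5b$ clauses of the formula. In the negative case, therefore, every assignment violates at least $\gamma k$ clauses of the system, for a constant $\gamma>0$.

### B. The Instance

Fix a small constant $\delta>0$, and let $M=4\lceil k/(4\delta)\rceil$. Let $X\ge\max(M^4,k^{1/c})$ be a polynomially bounded multiple of $14M^2$. Divide the columns $x=0,\dots,X-1$ into *stages* of $M^2$ columns. Group the stages into *blocks* of 14, with one stage for each partition.

Within a stage, the $i$th clause receives a *row* at height $M^3+iM$, with a *site* in each column of the stage.

- Each wire is a class. It has a start at every even site and a goal at every odd site in the row of its clause.
- If the clause has $s$ wires, each odd site $x$ also holds the starts of $s$ one-object classes, called *singletons*. Their goals are in the same row, at $x+1$ for a positive clause and at $x-1$ for a negative clause. They are omitted if that goal would leave the stage.

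Add the mirror image of this construction in the horizontal axis, with starts and goals exchanged. The mirrored points of a wire belong to the same class as the original points. Mirrored singletons are new classes. Put both rest positions at one site. Only the $k\le n^c$ wires have more than one object.

To obtain disjoint unit discs, scale by $n^3$ and displace each start and goal by $O(n)$. Plans transfer between the two instances by short detours at the first grasp and last release of each object. The total change is $O(n^2)$, which is negligible after scaling. It thus suffices to analyze the point instance.

### C. Satisfiable Formulas

In the upper half, let a true wire carry each object from column $x$ to $x+1$, and let a false wire carry it to $x-1$. Use the reversed mirror images of these arcs below. The points of a false wire left over in columns $0$ and $X-1$ are matched across the axis.

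Every site has equally many starts and goals, except at the two ends of positive rows. Each upper stage begins with $k/2$ surplus starts and ends with $k/2$ surplus goals, and the reverse holds below. Match these by empty arcs across stage boundaries, and across the axis at the two ends. All other empty arcs have length zero.

Every row is connected. Its singletons cover the unit segments of one parity, and a satisfying wire covers those of the other.

The unit arcs within rows have total length at most $2kX$. The arcs at a stage boundary, together with edges joining the rows there, cost $O(k^2M)=O(\delta kM^2)$. Crossing the axis costs $O(kM^3)=O(\delta kX)$ in total. By Lemma IV.1, there is a plan without regrasps of length at most
$$(2+O(\delta))kX. \tag{11}$$

### D. Formulas Far from Satisfiable

Consider any route of length at most $3kX$, with regrasps allowed. The *flux* of a class through part of a vertical line is the number of rightward crossings carrying that class minus the number of leftward ones. The net outflow of a class from any region equals its number of starts there minus its number of goals there.

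By averaging, choose a generic $y_0\in(0,M)$ such that the lines $y=y_0+iM$, $i\in\mathbb Z$, are crossed at most $3kX/M\le3\delta X$ times. Call these lines *fences*. Within a stage, each row lies in its own strip between two fences. Among the $2M^2$ fences with $|y|<M^3$, choose one that is crossed at most $3\delta X/(2M^2)$ times, and call it the *equator*.

Call a block *clean* if the equator is not crossed within its horizontal range. All but an $O(\delta)$ fraction of the blocks are clean.

In a clean block, each wire $v$ has a constant $c_v$ such that its flux above the equator is $c_v+1$ when $\lfloor x\rfloor$ is even and $c_v$ when $\lfloor x\rfloor$ is odd. Declare $v$ true if $c_v\ge0$. This assignment violates at least $\gamma k$ clauses over the 14 stages of the block.

Call an interval $[4i,4i+4]$ *clean* if it lies in one stage of a clean block and no fence is crossed within its horizontal range. All but an $O(\delta)$ fraction of these intervals are clean. Fix a clean interval and a generic $\xi\in(0,1)$. Consider the four lines $x=4i+j+\xi$, numbered $j=0,1,2,3$.

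In the strip of an upper row, conservation gives the following.

- Each wire of the row has fluxes $c'+1,c',c'+1,c'$ for some integer $c'$. It crosses the four lines at least twice, and exactly twice only if $c'\in\{0,-1\}$.
- Consider a singleton of the row whose unit segment meets one of the lines. It has equal fluxes on the other three lines and a flux differing by one on its own. It crosses at least once, and exactly once only if that crossing is on its own line.

Mark two crossings for each such wire and one for each such singleton. A row with $s$ wires has $2s$ such singletons, so it receives $4s$ marks. Do the same in the lower half. In total, $8k$ crossings are marked.

Consider a violated positive clause, and suppose its upper strip has no unmarked crossing. The part of the strip between lines 0 and 2 contains sites. The route must enter it through line 0 or line 2, because no fence is crossed here. The singletons use only lines 1 and 3, so some wire $v$ of the clause has $c'=0$. But $v$ is false, so $c_v\ne c'$. Therefore $v$ crosses one of the four lines in another strip above the equator, and that crossing is unmarked.

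For a violated negative clause, the same argument uses lines 1 and 3 and gives $c'=-1\ne c_v$.

Thus each violated clause has an unmarked crossing that either lies in its strip or carries one of its wires. A crossing can serve at most two clauses in this way. If the stage has $b$ violated clauses, the four lines are crossed at least $8k+b/2$ times.

Integrate over $\xi$ and sum over the clean intervals. Always $b\le k$, and $b$ averages at least $\gamma k/14$ over a clean block. The route therefore has length at least
$$\bigl(2+\gamma/112-O(\delta)\bigr)kX.$$
For small $\delta$, this exceeds (11) by a constant factor that does not depend on $c$. The upper bound used no regrasps and the lower bound allowed them, so both versions of the theorem follow. ∎

## Appendix B. Proof of Lemma V.1

The proof is written for one class $t$. For several classes, the dynamic program keeps one state and one link set per class, and the length estimates are added.

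### A. Boundary States

Place $4m$ equally spaced portals around each quadtree cell. A *state* is an integer vector on these portals whose prefix sums $s_1,\dots,s_{4m}$, in boundary order, satisfy two conditions:

- $|s_{4m}|\le12n$;
- for some integer $1\le q\le12n$, one has $s_i=qz_i$ for all $i<4m$, where the $z_i$ are integers, $z_0=0$, and $\sum_{i=1}^{4m-1}|z_i-z_{i-1}|\le5m$.

There are $2^{O(m)}$ such sequences $(z_i)$. Since $m=O(\delta^{-1}\log D)$, each cell has polynomially many states.

Let $\tau$ be an integer vector on the boundary of a cell of side $L$, with mass $\nu=\sum_u|\tau(u)|\le12n$. Then some state $\sigma$ satisfies
$$\|\sigma-\tau\|\le5\nu L/m. \tag{12}$$

For $\nu=0$, take $\sigma=0$. Otherwise, move every unit to a nearest portal, at cost at most $\nu L/m$. Put $q=\lceil\nu/m\rceil$, and round all prefix sums except the last down to multiples of $q$. The resulting $z_i$ have total variation at most $\nu/q+4m\le5m$. Each prefix sum changes by at most $q-1\le\nu/m$. Sending these amounts between consecutive portals costs at most $4m(\nu/m)(L/m)$. This proves (12).

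### B. The Dynamic Program

For an available link set $X$, write $d=b_t-\partial\widehat X$. The program chooses $X$ and a state $\sigma_C$ for every cell $C$, with state zero at the root, to minimize
$$\ell(\widehat X)+p(X)+\sum_{C\text{ leaf}}\bigl\|\,d|_C-\sigma_C\bigr\|+\sum_{C\text{ internal}}\Bigl\|\sum_{C'\text{ child of }C}\sigma_{C'}-\sigma_C\Bigr\|. \tag{13}$$
The vectors inside the norms add up to $d$. Hence (13) is at least $\pi_t(X)+p(X)$.

A table entry is indexed by a cell $C$, its state, and the link sets of all windows that properly contain $C$. It stores the least total of the terms of (13) belonging to $C$ and its descendants.

At a leaf, the index determines $d|_C$. At an internal cell, enumerate the states of its four children. If the cell is a window, also enumerate its link set and pay the corresponding parts of $\ell(\widehat X)$ and $p$.

A cell lies in at most $J+1=O(\log D)$ windows, so their link sets have at most $2^{B(J+1)}$ combinations. This is polynomial in $n$. There are $O(D^2)$ cells, and each norm is a matching problem of polynomial size. Thus (13) can be minimized in polynomial time.

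### C. Comparison with a Flow

Let $A$ be a $t$-flow with at most $3n$ arcs, and take $X=X(A)$. For each link of $X$, choose one arc $a=(u,v)$ of $A$ that determines it. Let $u',v'$ be the representatives of its two tiles. Replace $a$ by the two *connectors* $(u,u')$ and $(v',v)$. The resulting multiset $F$ has at most $6n$ arcs and satisfies $\partial F=d$.

Each connector has length at most $2\delta\ell(a)$, so
$$\ell(\widehat X)+\ell(F)\le(1+8\delta)\ell(A).$$
A connector of nonzero length lies in a tile of side at most $\delta\ell(a)$. It therefore contributes at most $2\delta\ell(a)$ to $L\,N_L(F)$ for every $L$. Hence
$$\chi(F)\le\chi(A)+4\delta^2\ell(A).$$

For each cell $C$, let $F_C$ consist of the arcs of $F$ clipped to $C$, and put $\tau_C=d|_C-\partial F_C$. This vector is supported on the boundary of $C$, has mass at most $12n$, and vanishes at the root. No arc runs along a grid line, so $\tau_C$ is the sum of the vectors of its children. Over all cells of side $L$, the masses total at most $2N_L(F)$.

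Choose $\sigma_C$ from $\tau_C$ by (12). If the vectors $\tau_C$ were used in (13), the internal terms would vanish and the leaf terms would total at most $\ell(F)$. Each state appears in two terms. With the states $\sigma_C$, the two sums in (13) are therefore at most
$$\ell(F)+2\sum_C\|\sigma_C-\tau_C\|\le\ell(F)+20\chi(F).$$
The minimum of (13) is consequently at most
$$p(X(A))+(1+8\delta+80\delta^2)\ell(A)+20\chi(A)\le p(X(A))+\Pi(A).\qquad∎$$
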